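\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\PD}{\mathbf{P}_{\mathrm{DFT}}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\av}{\operatorname{avg}}
\allowdisplaybreaks
\begin{document}
\title{The least off-grid ripple of a circulant beam codebook}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convolutional compressed sensing trains a phased array with the circulant shifts of one base matrix. If the base matrix is a perfect array, every training beam has unit gain on the discrete Fourier transform (DFT) grid. Propagation paths, however, do not lie on this grid. In this paper, we ask how flat the shifted beams can be over continuous angles. We define the ripple of a codebook as the variance of its gain over shifts and angles, which is its average inverse merit factor. For an $N\times N$ phased array, we prove that the least ripple is $(4/\pi^2+o(1))(\ln N)/N$, and that the DFT matrix, used as the base matrix, attains it. For linear arrays and for separable base matrices, the least ripple has the larger order $N^{-1/2}$. We also show that every circulant codebook has a blind spot, where the array radiates no more than one of its elements. Finally, $\lceil\frac12\log_2N\rceil$-bit phase shifters attain the planar optimum, and one-bit phase shifters achieve vanishing ripple.
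\end{abstract}

\section{Introduction}
A millimeter wave radio must send its training signals before it knows the direction of the receiver. Compressive beam alignment therefore uses wide beams, so that each training slot carries information about each path. A convenient way to generate such beams is to store one phase pattern and shift it circulantly. The resulting sensing matrix is a subsampled convolution and can be applied with the fast Fourier transform \cite{convCS}.

Myers, Mezghani and Heath developed this approach for planar arrays in FALP \cite{falp}. They showed that their recovery guarantee is best when the base matrix is a perfect array, i.e., when its 2D-DFT has constant modulus. Perfect binary arrays meet this criterion, and so do the outer products of Zadoff-Chu (ZC) sequences used in Swift-Link \cite{swiftlink}. The criterion does not distinguish between them. It rests on the fact that a circulant shift preserves the gain of a beam on the DFT grid, a fact also used in \cite{csb}. Between the grid points, a shift changes the gain. This raises a question: how close to omnidirectional can the shifts of one base matrix be, and which base matrix comes closest?

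The flatness of a single beam is a classical subject, and is usually measured by the merit factor \cite{survey}. Kahane showed that one beam with unimodular weights can be asymptotically flat \cite{kahane}. For binary weights, flatness within constant factors was proved in \cite{bbmst}, and asymptotic flatness in the recent preprints \cite{oai1,oai2}. Beams that are flat over a sector are studied in \cite{du}. The effect of circulant shifts has been computed for particular families. Sarwate found that the inverse merit factor of an m-sequence, averaged over its shifts, tends to $1/3$ \cite{sarwate}. The asymptotic merit factor of every shift is known for Legendre sequences \cite{hj} and for arrays built from quadratic characters \cite{schmidtarrays}. The merit factor of a ZC sequence of root one is asymptotic to $\pi\sqrt N/2$ \cite{schmidtchu}. The DFT is also known to minimize a different average of aperiodic sidelobes, taken over random data symbols \cite{ofdm}. We know of no earlier work that determines, even in order of magnitude, the best average over shifts among all phase patterns.

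In this paper, we solve this problem for square arrays, including the leading constant. Our contributions are the following.
\begin{itemize}
\item We show that every circulant codebook has a beam whose gain falls to $1/N^2$ of its mean at some point of the beamspace. In particular, the two-sided flatness in \cite{kahane,bbmst,oai2} cannot survive all circulant shifts.
\item We prove that the least ripple of an $N\times N$ base matrix is $(4/\pi^2)(\ln N+\mathcal O(\ln\ln N))/N$. The converse allows arbitrary phases and does not assume a perfect array. The DFT matrix attains this value, and we give its ripple in closed form. This is our main result.
\item We prove that the least ripple of a linear array, or of a separable base matrix, is of order $N^{-1/2}$. ZC designs are thus order-optimal in their class, but lose a factor of order $\sqrt N/\ln N$ on a planar array.
\item We show that about $\frac12\log_2N$ bits of resolution attain the planar optimum. Using two results from \cite{oai1}, we also show that one-bit codebooks can have vanishing ripple.
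\end{itemize}

Section~\ref{sec:model} gives the model and defines the ripple. Section~\ref{sec:limits} states the limits that hold at any resolution, and Section~\ref{sec:low} treats low-resolution phase shifters. Section~\ref{sec:concl} concludes, and the proofs are collected in Section~\ref{sec:proofs}.

\textbf{Notation:} We write $\ee(x)=\exp(\mathsf j2\pi x)$, $\II_N=\{0,1,\ldots,N-1\}$, and $\bar z$ for the conjugate of $z$. Array indices are taken modulo $N$. The $\ell_1$ and $\ell_2$ norms of an array are $\Vert\cdot\Vert_1$ and $\Vert\cdot\Vert_2$. Constants in $\mathcal O(\cdot)$ are absolute.

\section{System and channel model}\label{sec:model}
In this section, we recall the training in \cite{falp} and define our figure of merit.

\subsection{System model}
We treat planar arrays ($d=2$) and linear arrays ($d=1$) together. The array has $V=N^d$ antennas, with $N\ge2$, and we put $G=(\ZZ/N\ZZ)^d$. A \emph{base matrix} is an array $\bP$ indexed by $G$ with $|\bP(n)|=V^{-1/2}$ for all $n$. For $d=1$ we call it a base sequence. It is a $q$-bit base matrix if all its phases are multiples of $2\pi/2^q$. The codebook consists of the $V$ shifts $\bP_s(n)=\bP(n-s)$, $s\in G$.

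Consider a path with complex gain $\gamma$ and beamspace angles $2\pi t$, where $t\in[0,1)^d$ is arbitrary. Its channel is $\mathbf H(n)=\gamma\,\ee(n\cdot t)$ for $n\in\II_N^d$. When $\bP_s$ is applied, the noiseless measurement is $\gamma B_s(t)$, where
\begin{equation}\label{eq:pattern}
B_s(t)=\sum_{n\in\II_N^d}f(n-s)\,\ee(n\cdot t),\qquad f=\overline{\bP}.
\end{equation}
The gain $|B_s(t)|^2$ has mean $1$ over $t$. The spectral mask of \cite{falp} is
\begin{equation}
Z(\xi)=\sum_{n\in G}f(n)\,\ee(-n\cdot\xi/N),\qquad\xi\in G.
\end{equation}
The base matrix is \emph{perfect} if $|Z|\equiv1$. Since $|B_s(-\xi/N)|=|Z(\xi)|$, this means that every beam has unit gain on the DFT grid.

\subsection{Ripple of a codebook}
We define the \emph{ripple} of $\bP$ as
\begin{equation}\label{eq:ripple}
R(\bP)=\frac1V\sum_{s\in G}\int_{[0,1)^d}\big(|B_s(t)|^2-1\big)^2dt
=\frac1V\sum_{s\in G}\int_{[0,1)^d}|B_s(t)|^4dt-1.
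\end{equation}
The first integral is the inverse merit factor of $\bP_s$. Throughout, $t$ ranges over the full period covered by the DFT grid. We do not restrict it to the visible region of a particular antenna spacing.

The ripple also measures how well compressive training preserves the energy of an off-grid path. If $\bP$ is perfect, its shifts form an orthonormal basis, so $|B_s(t)|^2$ has mean $1$ over $s$ for every $t$. Let $\Omega$ be a uniformly random set of $M$ shifts, as in \cite{falp}, and let $t$ be uniform. The variance formula for sampling without replacement gives
\begin{equation}
\EE\Big(\frac1M\sum_{s\in\Omega}|B_s(t)|^2-1\Big)^2=\frac{V-M}{V-1}\cdot\frac{R(\bP)}M .
\end{equation}
For reference, a base matrix with independent uniform phases has expected ripple $1-1/V$.

\section{Limits on the flatness of circulant codebooks}\label{sec:limits}
We first show that uniform flatness is impossible, which is why we work with a mean square. We then express the ripple through the ambiguity function and find its minimum.

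\subsection{Blind spots cannot be avoided}
\begin{theorem}\label{thm:blind}
For every base matrix, there are a shift $s$ and a point $t$ such that $|B_s(t)|^2\le1/V$.
\end{theorem}
\begin{proof}See Section~\ref{sec:pblind}.\end{proof}
The value $1/V$ is the gain of a single antenna. The obstruction is a winding number, as in the classical proof that a continuous Zak transform has a zero \cite{grochenig}.

\subsection{Transforming the ripple to the ambiguity domain}
The periodic ambiguity function of the base matrix is
\begin{equation}
A(u,k)=\sum_{n\in G}f(n)\overline{f(n-u)}\,\ee(-n\cdot k/N).
\end{equation}
For $u\in\II_N$ and $k\in\ZZ$, we define the weights
\begin{equation}
W(u,0)=\Big(\frac uN\Big)^2+\Big(1-\frac uN\Big)^2\ge\frac12,\qquad
W(u,k)=\frac{2\sin^2(\pi ku/N)}{\pi^2k^2}\quad(k\ne0).
\end{equation}
\begin{lemma}\label{lem:id}
For every base matrix,
\begin{equation}\label{eq:id}
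R(\bP)=\sum_{\substack{u\in\II_N^d,\ k\in\ZZ^d\\(u,k)\ne(0,0)}}|A(u,k)|^2\prod_{i=1}^dW(u_i,k_i).
\end{equation}
\end{lemma}
\begin{proof}See Section~\ref{sec:pid}.\end{proof}
All terms in \eqref{eq:id} are nonnegative. The terms with $k=0$ vanish exactly when $\bP$ is perfect. The other terms are the ones that separate one perfect array from another.

\subsection{The DFT matrix as an optimal base matrix}
Let $\PD(n_1,n_2)=\ee(-n_1n_2/N)/N$. This is the DFT matrix, laid out over the planar array as a single phase pattern. It is a perfect array for every $N$, so the on-grid guarantee of \cite{falp} holds for it without loss.

\begin{theorem}\label{thm:main}
Let $d=2$. Then
\begin{equation}\label{eq:dft}
R(\PD)=\frac2{N^3}\sum_{b=1}^{N-1}\frac{\min(b,N-b)}{\sin^2(\pi b/N)}=\frac4{\pi^2}\cdot\frac{\ln N+\mathcal O(1)}N .
\end{equation}
Conversely, for all sufficiently large $N$, every $N\times N$ base matrix satisfies
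\begin{equation}\label{eq:converse}
R(\bP)\ge\frac4{\pi^2}\cdot\frac{\ln N-\mathcal O(\ln\ln N)}N .
\end{equation}
\end{theorem}
\begin{proof}See Section~\ref{sec:pmain}.\end{proof}
The idea of the converse is as follows. The terms of \eqref{eq:id} with $k$ on a coordinate axis force the phase of $Z$ to be nearly linear along rows and along columns. The phase is then locally bilinear, and the remaining terms charge for its mixed derivative. That derivative cannot be small, because the energy of $\bP$ would then be concentrated on part of the array. Each dyadic scale along the hyperbola $|k_1k_2|\approx N$ is charged the same amount, which produces the logarithm.

\subsection{Linear arrays and separable base matrices}
A base matrix is \emph{separable} if it equals $\mathbf p_1\mathbf p_2^T$ for two base sequences. In this case the patterns factor, and \eqref{eq:ripple} gives
\begin{equation}\label{eq:product}
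1+R(\mathbf p_1\mathbf p_2^T)=(1+R(\mathbf p_1))(1+R(\mathbf p_2)).
\end{equation}
\begin{theorem}\label{thm:linear}
There is an absolute constant $c>0$ such that every base sequence of length $N$, and every separable $N\times N$ base matrix, has ripple at least $c/\sqrt N$. The ZC sequence of root one has ripple $(2/\pi+o(1))/\sqrt N$.
\end{theorem}
\begin{proof}See Section~\ref{sec:plinear}.\end{proof}
The ZC value agrees with the merit factor in \cite{schmidtchu}; the new part is the lower bound. For the $32\times32$ array simulated in \cite{falp}, the closed forms \eqref{eq:dft}, \eqref{eq:product} and \eqref{eq:zc} give a ripple of about $0.049$ for $\PD$ and about $0.23$ for the ZC outer product. The converse \eqref{eq:converse} is asymptotic and does not certify optimality at this size.

\section{Codebooks for low-resolution phase shifters}\label{sec:low}
The matrix $\PD$ uses $N$ distinct phases. In this section, we show that about $\sqrt N$ phases attain the same asymptotic ripple, and that two phases suffice for the ripple to vanish.

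\begin{theorem}\label{thm:low}
(a) Let $N$ be large and $q=\lceil\frac12\log_2N\rceil$. There is a $q$-bit $N\times N$ base matrix with
\[
R(\bP)=\frac4{\pi^2}\cdot\frac{\ln N+\mathcal O(\ln\ln N)}N,\qquad
\max_\xi\big||Z(\xi)|-1\big|=\mathcal O\big(\sqrt{(\ln N)/N}\big).
\]
(b) For every $\epsilon>0$ and all sufficiently large $N$, there are a one-bit base sequence of length $N$ and a one-bit $N\times N$ base matrix with ripple at most $\epsilon$.
\end{theorem}
\begin{proof}See Section~\ref{sec:plow}.\end{proof}
In part (a), the bound on the mask preserves the recovery guarantee of \cite{falp} up to a factor $1+o(1)$. Part (b) uses the construction of a single flat binary beam in \cite{oai1}, and is the only result here that depends on that preprint. What we add is that the construction stays flat in mean square under every shift, because its blocks radiate in disjoint directions. We do not claim a rate of convergence or a uniform bound on the mask in part (b).

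\section{Conclusions and future work}\label{sec:concl}
In this paper, we have found how flat a circulant codebook can be between the points of the DFT grid. Perfect arrays, which are equivalent on the grid, can differ off the grid by an unbounded factor. The DFT matrix is asymptotically the best base matrix for a square array, and no separable design matches its order.

Several questions remain. We do not know whether $\PD$ is exactly optimal for each $N$, or whether $2/\pi$ is the best constant for linear arrays. We also do not know the optimal rate at a fixed resolution, or whether exactly perfect binary arrays can have vanishing ripple.

\section{Proof of Theorems}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:blind}}\label{sec:pblind}
Let $c$ be any $N$-periodic complex sequence, and put $g_s(z)=\sum_{n=s}^{s+N-1}c(n)z^n$. Suppose that $|g_s(z)|\ge\mu>0$ for all $s\in\ZZ$ and $|z|=1$. Since $g_{s+N}=z^Ng_s$, there is an $s$ for which $g_s$ and $g_{s+1}$ have different winding numbers. For any such $s$, the segment from $g_s(z)$ to $g_{s+1}(z)$ passes through $0$ for some $z$ on the unit circle. At this $z$,
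\begin{equation}\label{eq:wind}
2\mu\le|g_{s+1}(z)-g_s(z)|=|c(s)|\,|z^N-1|\le2|c(s)|.
\end{equation}
For $c=f$ we have $|B_s(t)|=|g_{-s}(\ee(t))|$, which proves the case $d=1$.

For $d=2$, suppose that $\mu=\min_{s,t}|B_s(t)|>0$. Put
\[
c_{s_2,z_2}(n)=\sum_{n_2=s_2}^{s_2+N-1}f(n,n_2)z_2^{n_2},\qquad
g_{s_1,s_2}(z_1,z_2)=\sum_{n=s_1}^{s_1+N-1}c_{s_2,z_2}(n)z_1^n .
\]
Then $|g_{s_1,s_2}|\ge\mu$ on the torus. By continuity, the winding number in $z_1$ does not depend on $z_2$. It does not depend on $s_2$ either, because $c_{s_2,1}$ does not. Hence there is one $s_1$ at which the winding number changes for all $(s_2,z_2)$. By \eqref{eq:wind}, $|c_{s_2,z_2}(s_1)|\ge\mu$ for all $s_2$ and $|z_2|=1$. The first paragraph now applies to the row $f(s_1,\cdot)$ and gives $\mu\le1/N$. \qed

\subsection{Proof of Lemma \ref{lem:id}}\label{sec:pid}
By Parseval's identity, $\int|B_s|^4=\sum_{w\in\ZZ^d}|\rho_s(w)|^2$. Here $\rho_s(w)$ is the sum of $f(n-s)\overline{f(n-w-s)}$ over those $n$ for which $n$ and $n-w$ lie in $\II_N^d$. These $n$ form a box with sides $N-|w_i|$. We substitute
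\[
f(n)\overline{f(n-w)}=\frac1V\sum_{k\in G}A(w,k)\,\ee(n\cdot k/N)
\]
and average over $s$, to obtain
\[
\frac1V\sum_s|\rho_s(w)|^2=\sum_{k\in G}|A(w,k)|^2\prod_{i=1}^d\Big|\frac1N\sum_{n=0}^{N-|w_i|-1}\ee(nk_i/N)\Big|^2 .
\]
A residue $u_i\in\II_N$ arises from $w_i=u_i$ and $w_i=u_i-N$. The two corresponding factors add up to $W(u_i,0)$ if $k_i\equiv0$, and to $2\sin^2(\pi k_iu_i/N)/(N\sin(\pi k_i/N))^2$ otherwise. In both cases the result equals $\sum_{l\in\ZZ}W(u_i,k_i+lN)$, by the expansion $\pi^2/\sin^2(\pi x)=\sum_l(x+l)^{-2}$. The term $(u,k)=(0,0)$ equals $1$, and removing it gives \eqref{eq:id}. \qed

\subsection{Two lemmas on the phase of the spectral mask}
In this subsection we write $R=R(\bP)$ and assume $R\le1$. For a function $F$ on $G$, let $\av F$ be its mean and let $\Vert F\Vert=(\av|F|^2)^{1/2}$. We use the translations $T_kF(\xi)=F(\xi+k)$ and the multiplicative derivatives $\partial_kF=T_kF\cdot\bar F$, which are familiar from uniformity norms \cite{gowers}. These operators commute with each other. Expanding the product gives
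\begin{equation}\label{eq:dZ}
\partial_kZ(\xi)=\sum_{u\in G}A(u,k)\,\ee(-u\cdot\xi/N).
\end{equation}
The terms with $k=0$ in \eqref{eq:id} show that
\begin{equation}\label{eq:kappa}
\av|Z|^4-1=\big\Vert|Z|^2-1\big\Vert^2=\sum_{u\ne0}|A(u,0)|^2\le4R .
\end{equation}
In particular, $\Vert\partial_kZ\Vert^2\le1+4R$ by the Cauchy-Schwarz inequality. Let $Y=Z/|Z|$, with $Y=1$ where $Z=0$. We have $|\partial_kZ-\partial_kY|=\big||Z||T_kZ|-1\big|$, and $|Z||T_kZ|$ lies between $|Z|^2$ and $|T_kZ|^2$. Thus \eqref{eq:kappa} gives
\begin{equation}\label{eq:ZY}
\Vert\partial_kZ-\partial_kY\Vert^2\le8R\qquad\text{for all }k.
\end{equation}

The first lemma is where the constant modulus of the antenna weights enters.
\begin{lemma}\label{lem:op}
For all arrays $x,y$ indexed by $G$,
\[
\Big|\sum_{k,l\in G}x(k)y(l)\av\partial_k\partial_lY\Big|
\le\sqrt{V(1+4R)}\,\Vert x\Vert_2\Vert y\Vert_2+\mathcal O(\sqrt R)\,\Vert x\Vert_1\Vert y\Vert_1 .
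\]
\end{lemma}
\begin{proof}
By \eqref{eq:ZY} and \eqref{eq:dZ},
\[
\av\partial_k\partial_lY=\av\partial_l\partial_kZ+\mathcal O(\sqrt R)=\sum_u|A(u,k)|^2\ee(-u\cdot l/N)+\mathcal O(\sqrt R).
\]
Since $|f|^2\equiv1/V$, Parseval's identity gives $\sum_{k\in G}|A(u,k)|^2=1$ for each $u$. Also $\sum_u|A(u,k)|^2=\Vert\partial_kZ\Vert^2\le1+4R$ for each $k$. By Schur's test, the matrix $(|A(u,k)|^2)$ has spectral norm at most $\sqrt{1+4R}$. The matrix $(\ee(-u\cdot l/N))$ has spectral norm $\sqrt V$, and the claim follows.
\end{proof}

The second lemma says that the phase of $Z$ is nearly linear along each axis.
\begin{lemma}\label{lem:axis}
Let $\iota$ be a coordinate unit vector, and put $D(a,b)=\Vert\partial_{a\iota}\partial_{b\iota}Y-1\Vert$. For all integers $a,b$,
\[
D(a,b)=\mathcal O\big(\sqrt{R(|a|+|b|)}\big).
\]
\end{lemma}
\begin{proof}
The function $D$ is symmetric. Since $D(a,b)=\Vert(T_{b\iota}-1)\partial_{a\iota}Y\Vert$, it is even and subadditive in each argument, and $D(a,0)=0$. Keeping only the terms $k=m\iota$ in \eqref{eq:id} and using \eqref{eq:dZ}, we get
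\[
R\ge\sum_{m\ne0}\frac{\Vert(T_{m\iota}-1)\partial_{m\iota}Z\Vert^2}{4\pi^2m^2}.
\]
With \eqref{eq:ZY}, this gives $\sum_{m\ne0}D(m,m)^2/m^2=\mathcal O(R)$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:diag}
\sum_{|m|\le2L}D(m,m)=\mathcal O(L^{3/2}\sqrt R)\qquad(L\ge1).
\end{equation}
Put $Q_m=T_{m\iota}Y\cdot T_{-m\iota}Y\cdot\bar Y^2$, so that $\Vert Q_m-1\Vert=D(m,m)$. The identity $\partial_{(m+l)\iota}\partial_{(m-l)\iota}Y=T_{m\iota}(Q_m\bar Q_l)$ yields
\begin{equation}\label{eq:polar}
D(m+l,m-l)\le D(m,m)+D(l,l).
\end{equation}
Let $L=|a|+|b|\ge1$. By \eqref{eq:diag} and \eqref{eq:polar}, the sum of $D(a,c)$ over all $c\equiv a\pmod2$ with $|c|\le2L$ is $\mathcal O(L^{3/2}\sqrt R)$. If $b$ is even, we average the inequality $D(a,b)\le D(a,b+c)+D(a,c)$ over the at least $L$ integers $c\equiv a\pmod 2$ with $|c|\le L$. This gives $D(a,b)=\mathcal O(\sqrt{RL})$. The case of even $a$ is symmetric. If both are odd, we use $D(a,b)\le D(a,b-1)+D(a-1,1)+D(1,1)$ together with \eqref{eq:diag}.
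\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pmain}
For $0\le\theta\le1$, we have the Fourier series $\sum_{a\ge1}\sin^2(\pi a\theta)/a^2=\pi^2\theta(1-\theta)/2$. As $\sin^4x=\sin^2x-\frac14\sin^22x$, it follows that
\begin{equation}\label{eq:sin4}
\sum_{a\ge1}\frac{\sin^4(\pi a\theta)}{a^2}=\frac{\pi^2\theta}4\qquad(0\le\theta\le1/2).
\end{equation}
For $\PD$, $|A(u,k)|$ equals $1$ if $u\equiv(k_2,k_1)$ and $0$ otherwise. The terms of \eqref{eq:id} with $k_1k_2=0$ therefore vanish, and
\[
R(\PD)=\frac{16}{\pi^4}\sum_{a,b\ge1}\frac{\sin^4(\pi ab/N)}{a^2b^2}=\frac4{\pi^2}\sum_{b\ge1}\frac{\operatorname{dist}(b/N,\ZZ)}{b^2}.
\]
Grouping $b$ by residue gives the finite sum in \eqref{eq:dft}. In the last series, the terms with $b\le N/2$ add up to $(\ln N+\mathcal O(1))/N$, and the others to $\mathcal O(1/N)$. This proves \eqref{eq:dft}.

We turn to the converse. Put $\Lambda=\ln N$. We may assume that $R=R(\bP)\le\Lambda/N$, since otherwise \eqref{eq:converse} holds. For integers $a,b$, let $h_a=(a,0)$, $v_b=(0,b)$ and
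\[
\beta_{a,b}=\partial_{h_a}\partial_{v_b}Y .
\]
We write $F\approx F'$ if $\Vert F-F'\Vert=\mathcal O(\sqrt{RL})$, where $L$ is one plus the sum of the absolute values of the integer parameters involved. This relation is preserved by translations and by products of a bounded number of unimodular functions.

For unimodular $F$, we have $\Vert\partial_kF-1\Vert=\Vert T_kF-F\Vert\le2\Vert F-1\Vert$. Lemma~\ref{lem:axis} therefore gives $\partial_{h_c}\beta_{a,b}=\partial_{v_b}(\partial_{h_c}\partial_{h_a}Y)\approx1$, and likewise $\partial_{v_{c'}}\beta_{a,b}\approx1$. Hence
\begin{equation}\label{eq:slow}
T_{(c,c')}\beta_{a,b}\approx\beta_{a,b}.
\end{equation}

Let $\mathcal U=\ZZ\cap(-N/2,N/2]$. Expand $\partial_{v_b}Y(\xi)=\sum_{u,u'\in\mathcal U}c_b(u,u')\,\ee((u\xi_1+u'\xi_2)/N)$, and put $\nu_b(u)=\sum_{u'}|c_b(u,u')|^2$. Each $\nu_b$ is a probability distribution on $\mathcal U$, and
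\begin{equation}\label{eq:nu}
\av\beta_{a,b}=\sum_u\nu_b(u)\,\ee(au/N),\qquad
\Vert(T_{h_a}-1)^2\partial_{v_b}Y\Vert^2=16\sum_u\nu_b(u)\sin^4(\pi au/N).
\end{equation}
We define
\[
\tau_b=\sum_u\nu_b(u)\min(|u|,3|b|),\qquad
\mathcal B=\{b\in\ZZ:\Lambda^5\le|b|\le N/\Lambda^5\},
\]
and note that $\sum_{b\in\mathcal B}1/|b|=2\Lambda-\mathcal O(\ln\Lambda)$. The converse follows from the two inequalities
\begin{align}
R&\ge\frac2{\pi^2N}\sum_{b\in\mathcal B}\frac{\tau_b}{b^2}-\mathcal O(1/N),\label{eq:cost}\\
\sum_{b\in\mathcal B}\frac{\tau_b}{b^2}&\ge2\Lambda-\mathcal O(\ln\Lambda).\label{eq:spread}
\end{align}

\subsubsection{Proof of \eqref{eq:cost}}
Fix $k=(a,b)$ with $ab\ne0$, and abbreviate $h=h_a$, $v=v_b$, $\beta=\beta_{a,b}$. By \eqref{eq:dZ}, the terms of \eqref{eq:id} with this $k$ add up to
\[
R_{a,b}=\frac{\Vert(T_h-1)(T_v-1)\partial_kZ\Vert^2}{4\pi^4a^2b^2}.
\]
We have the exact relations
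\[
\partial_kY=\beta\,\partial_hY\,\partial_vY,\qquad T_h\partial_vY=\beta\,\partial_vY,\qquad T_v\partial_hY=\beta\,\partial_hY .
\]
Lemma~\ref{lem:axis} gives $T_h\partial_hY\approx\partial_hY$ and $T_v\partial_vY\approx\partial_vY$. With \eqref{eq:slow}, we obtain
\[
T_h\partial_kY\approx T_v\partial_kY\approx\beta\,\partial_kY,\qquad
T_hT_v\partial_kY\approx\beta^2\partial_kY,\qquad
T_h^2\partial_vY\approx\beta^2\partial_vY .
\]
Using \eqref{eq:ZY}, we conclude that
\[
(T_h-1)(T_v-1)\partial_kZ\approx(\beta-1)^2\partial_kY,\qquad
(T_h-1)^2\partial_vY\approx(\beta-1)^2\partial_vY .
\]
The two right-hand sides have the same norm, and all four norms are $\mathcal O(1)$. By \eqref{eq:nu},
\begin{equation}\label{eq:Rab}
R_{a,b}=\frac4{\pi^4a^2b^2}\Big[\sum_u\nu_b(u)\sin^4(\pi au/N)+\mathcal O\big(\sqrt{R(|a|+|b|)}\big)\Big].
\end{equation}

For $b\in\mathcal B$, let $\alpha_b=\lfloor N/(|b|\Lambda)\rfloor$ and $S_b(\theta)=\sum_{a>\alpha_b}\sin^4(\pi a\theta)/a^2$. Since $R\alpha_b\le\Lambda^{-5}$ and $R|b|\le\Lambda^{-4}$,
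\[
\sum_{a>\alpha_b}\frac{\sqrt{R(a+|b|)}}{a^2}
=\mathcal O\Big(\frac{\sqrt{R(\alpha_b+|b|)}}{\alpha_b}\Big)=\mathcal O\Big(\frac{|b|}{N\Lambda}\Big).
\]
All terms of \eqref{eq:id} are nonnegative, so we may sum \eqref{eq:Rab} over $b\in\mathcal B$ and $|a|>\alpha_b$ only. This gives
\begin{equation}\label{eq:RS}
R\ge\frac8{\pi^4}\sum_{b\in\mathcal B}\frac1{b^2}\sum_u\nu_b(u)S_b(|u|/N)-\mathcal O(1/N).
\end{equation}
We claim that, for large $N$ and $0\le\theta\le1/2$,
\begin{equation}\label{eq:S}
S_b(\theta)\ge\frac{\pi^2}4\min\Big(\theta,\frac{3|b|}N\Big)-\frac{\pi^4|b|}{N\Lambda}.
\end{equation}
If $\theta\le\sqrt\Lambda|b|/N$, the terms omitted from \eqref{eq:sin4} add up to at most $\pi^4\theta^4\alpha_b^3\le\pi^4|b|/(N\Lambda)$, as required. Otherwise, let $J=\lceil N/(\sqrt\Lambda|b|)\rceil$, so that $J\ge\max(\alpha_b,1/\theta)$. Then
\[
\sum_{J<a\le2J}\sin^2(\pi a\theta)\ge\frac J2-\frac1{2\sin\pi\theta}\ge\frac J2-\frac1{4\theta}\ge\frac J4 .
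\]
By the Cauchy-Schwarz inequality, the corresponding sum of fourth powers is at least $J/16$. Thus $S_b(\theta)\ge1/(64J)\ge\sqrt\Lambda|b|/(128N)$, which implies \eqref{eq:S} for large $N$. Substituting \eqref{eq:S} in \eqref{eq:RS} proves \eqref{eq:cost}.

\subsubsection{Proof of \eqref{eq:spread}}
Fix a real number $K\in[\Lambda^3,N/\Lambda^3]$. Put $\chi(u)=\exp(-|u|/K)$ for $u\in\mathcal U$, and write $\chi(u)=\sum_{a\in\mathcal U}\phi(a)\,\ee(au/N)$. Then
\begin{equation}\label{eq:chi}
N\Vert\phi\Vert_2^2=\Vert\chi\Vert_2^2\le K+1,\qquad\Vert\chi\Vert_1=\mathcal O(K),\qquad\sum_b\chi(b)\sqrt{|b|}=\mathcal O(K^{3/2}).
\end{equation}
The cyclic first differences of $\chi$ are at most $1/K$ in modulus and are monotone on each half of the cycle. The cyclic second differences therefore have $\ell_1$ norm $\mathcal O(1/K)$. Summing by parts twice gives $|\phi(a)|=\mathcal O(N/(Ka^2))$ for $a\neq0$. Together with the trivial bound $|\phi(a)|=\mathcal O(K/N)$, this yields
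\begin{equation}\label{eq:phi}
\Vert\phi\Vert_1=\mathcal O(1),\qquad\sum_a|\phi(a)|\sqrt{|a|}=\mathcal O(\sqrt{N/K}).
\end{equation}

Let $\Phi=\sum_{a,b\in\mathcal U}\phi(a)\chi(b)\beta_{a,b}$. We bound $\av|\Phi|^2$ with Lemma~\ref{lem:op}. For unimodular $F$, we have $\partial_{k+l}F=T_l\partial_kF\cdot\partial_lF$. Hence $\partial_{(a,b')}\partial_{(-a',b)}Y$ is a product of translates of the four functions
\[
\partial_{h_a}\partial_{h_{-a'}}Y,\qquad\partial_{v_{b'}}\partial_{v_b}Y,\qquad\beta_{a,b},\qquad\beta_{-a',b'}=T_{h_{-a'}}\bar\beta_{a',b'}.
\]
The translations have length $\mathcal O(|a|+|b|+|a'|+|b'|)$. By Lemma~\ref{lem:axis} and \eqref{eq:slow},
\begin{equation}\label{eq:tensor}
\beta_{a,b}\bar\beta_{a',b'}\approx\partial_{(a,b')}\partial_{(-a',b)}Y .
\end{equation}
We expand $|\Phi|^2$, substitute \eqref{eq:tensor}, and apply Lemma~\ref{lem:op} with $x(a,b')=\phi(a)\chi(b')$ and $y(-a',b)=\overline{\phi(a')}\chi(b)$. The errors are summed with \eqref{eq:chi} and \eqref{eq:phi}. Since $\sqrt V=N$ and $R(K+N/K)\le2\Lambda^{-2}$,
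\[
\av|\Phi|^2\le\sqrt{1+4R}\,(K+1)^2+\mathcal O\big(K^2\sqrt{R(K+N/K)}\big)=K^2\big(1+\mathcal O(1/\Lambda)\big).
\]
By \eqref{eq:nu} and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:scale}
\sum_{b,u\in\mathcal U}\nu_b(u)\exp\Big(-\frac{|b|+|u|}K\Big)=\av\Phi\le K\big(1+\mathcal O(1/\Lambda)\big).
\end{equation}

We integrate \eqref{eq:scale} against $dK/K^2$ over $[\Lambda^3,N/\Lambda^3]$. The right-hand side gives at most $\Lambda+\mathcal O(1)$. On the left, we keep only the terms with $b\in\mathcal B$ and $|u|\le3|b|$. For these, $w=|b|+|u|$ lies in $[\Lambda^5,4N/\Lambda^5]$, so for large $N$
\[
\int_{\Lambda^3}^{N/\Lambda^3}\exp(-w/K)\frac{dK}{K^2}
=\frac{\exp(-w\Lambda^3/N)-\exp(-w/\Lambda^3)}w\ge\frac{1-1/\Lambda}w .
\]
Moreover, $1/w\ge(3|b|-|u|)/(4b^2)$, as this is equivalent to $(|b|-|u|)^2\ge0$. It follows that
\[
\sum_{b\in\mathcal B}\frac{3|b|-\tau_b}{4b^2}\le\Lambda+\mathcal O(1).
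\]
Therefore $\sum_{b\in\mathcal B}\tau_b/b^2\ge6\Lambda-4\Lambda-\mathcal O(\ln\Lambda)$, which is \eqref{eq:spread}. \qed

\subsection{Proof of Theorem \ref{thm:linear}}\label{sec:plinear}
By \eqref{eq:product}, it suffices to treat $d=1$. The two extreme aperiodic lags give $R\ge2/N^2$, which settles $N<9$. Let $N\ge9$ and $L=\lceil3\sqrt N\rceil\le N$, and suppose that $R\le c/\sqrt N$ with $c\le3/4$. For $1\le a,b\le L$, Lemma~\ref{lem:axis} gives
\[
\operatorname{Re}\av\partial_a\partial_bY=1-D(a,b)^2/2\ge1-\mathcal O(c).
\]
We apply Lemma~\ref{lem:op} with $x$ and $y$ equal to the indicator of $\{1,\ldots,L\}$, and get $L^2(1-\mathcal O(\sqrt c))\le2\sqrt NL$. This contradicts $L\ge3\sqrt N$ when $c$ is a small enough constant.

The ZC sequence of root one is $\ee(-n(n+n_0)/(2N))/\sqrt N$, where $n_0=N\bmod2$. For this sequence, $|A(u,k)|$ equals $1$ if $u\equiv k$ and $0$ otherwise. By \eqref{eq:id},
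\begin{equation}\label{eq:zc}
R=\frac4{\pi^2}\sum_{k\ge1}\frac{\sin^2(\pi k^2/N)}{k^2}=\frac2{N^2}\sum_{k=1}^{N-1}\frac{\sin^2(\pi k^2/N)}{\sin^2(\pi k/N)}.
\end{equation}
The infinite series, multiplied by $\sqrt N$, is a Riemann sum with uniformly small tails for $\int_0^\infty y^{-2}\sin^2(\pi y^2)\,dy=\pi/2$. Hence $\sqrt NR\to2/\pi$. \qed

\subsection{Proof of Theorem \ref{thm:low}}\label{sec:plow}
Both parts use standard randomized rounding. Let $x$ be an array whose entries lie in the convex hull of the $q$-bit alphabet $\{V^{-1/2}\ee(l/2^q):l\in\ZZ\}$, and put $\sigma^2=1-\Vert x\Vert_2^2$. Let $B^x_s$ be the pattern \eqref{eq:pattern} of $x$. Draw the entries of $\bP$ independently from the alphabet, with $\EE\bP=x$. We claim that
\begin{equation}\label{eq:round}
1+\EE R(\bP)\le\frac1V\sum_s\int|B_s^x|^4+29\sigma^2 .
\end{equation}
For fixed $s$ and $t$, write $B_s(t)=w+\zeta$ with $w=B^x_s(t)$. The variable $\zeta$ is a sum of independent centered terms of modulus at most $2$, with total variance $\sigma^2\le1$. Thus $\EE|\zeta|^4\le4\sigma^2+3\sigma^4\le7\sigma^2$. Also
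\[
|w+\zeta|^4\le|w|^4+4|w|^2\operatorname{Re}(\bar w\zeta)+8|w|^2|\zeta|^2+3|\zeta|^4 .
\]
Taking expectations and using $\int|B_s^x|^2\le1$ gives \eqref{eq:round}.

\subsubsection{Part (a)}
The regular $2^q$-gon inscribed in the unit circle contains the disc of radius $\cos(\pi/2^q)$. We may therefore take $x=\cos(\pi/2^q)\PD$, for which $\sigma^2\le\pi^2/N$. By \eqref{eq:round}, $\EE R(\bP)\le R(\PD)+\mathcal O(1/N)$. The excess of $R(\bP)$ over the lower bound \eqref{eq:converse} is nonnegative and has mean $\mathcal O((\ln\ln N)/N)$. By Markov's inequality, the claim on the ripple holds with probability at least $1/2$.

Next, $|\EE Z(\xi)|=1-\mathcal O(1/N)$, and $Z(\xi)-\EE Z(\xi)$ is a sum of independent centered terms of modulus at most $2/N$, with total variance $\sigma^2$. By Bernstein's inequality and a union bound over the $N^2$ values of $\xi$, the claim on the mask holds with probability $1-o(1)$. Some realization satisfies both claims.

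\subsubsection{Part (b)}
We use the following two results of \cite{oai1}, called there ``An auxiliary polynomial with controlled widths'' and ``Signed interval packing.''
\begin{itemize}
\item[(i)] For every $0<\delta<1/20$, there are $m\ge1$, $r\ge2$, pairwise nonparallel nonzero vectors $a_1,\ldots,a_r\in\ZZ^m$, a vector $v\in\mathbb R^m$, and a real trigonometric polynomial $F(y)=\sum_{a\in\mathcal A}c_a\ee(a\cdot y)$, where $\mathcal A=\{\pm a_1,\ldots,\pm a_r\}$, with the following properties. We have $|F|\le1$ and $\sum_a|c_a|^2\ge(1-3\delta)^2$. The numbers $\lambda_a=a\cdot v$ are nonzero and satisfy $\sum_a|\lambda_a|<1$ and $|c_a|\le K_\delta\sqrt{|\lambda_a|}$, where $K_\delta^2=(1+\delta)^3/(1-\delta)$.
\item[(ii)] Let $a_1,\ldots,a_r\in\ZZ^m$, $r\ge2$, be nonzero and pairwise nonparallel, and let $w_1,\ldots,w_r>0$ satisfy $2\sum_iw_i<1$. Then there are $H\ge1$ and points $\theta_h\in(\mathbb R/\ZZ)^m$, $h\in\II_H$, such that the $2rH$ closed arcs of $\mathbb R/\ZZ$ with centers $\pm a_i\cdot\theta_h$ and lengths $w_i/H$ are pairwise disjoint.
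\end{itemize}
Fix $\delta$ and the data in (i), and apply (ii) with $w_i=|\lambda_{a_i}|$. Let $I_{h,a}$ be the arc with center $a\cdot\theta_h$ and length $|\lambda_a|/H$. Replacing each $\theta_h$ by the $J$ points $\theta_h+(i-\frac{J-1}2)v/(HJ)$, $i\in\II_J$, splits every arc into $J$ equal parts. We may thus take $H$ as large as we wish, with $F$ fixed and with the arcs having disjoint interiors.

Let $L=\lfloor N/H\rfloor$. As in \cite{oai1}, we sample $F$ along quadratic phases. We put
\[
x(hL+n)=\frac1{\sqrt N}F\Big(n\theta_h+\frac{n(n-L)}{2HL}\,v\Big),\qquad h\in\II_H,\ n\in\II_L,
\]
and set the remaining entries to $0$. The pattern of block $h$ is
\[
X_h(t)=\sum_{n\in\II_L}x(hL+n)\,\ee(nt)=\frac1{\sqrt N}\sum_{a\in\mathcal A}c_a\Gamma_{h,a}(t),\qquad
\Gamma_{h,a}(t)=\sum_{n\in\II_L}\ee\Big(n(a\cdot\theta_h+t)+\frac{\lambda_an(n-L)}{2HL}\Big).
\]
The phase in $\Gamma_{h,a}$ has second derivative $\lambda_a/(HL)$, and its first derivative sweeps the arc $I_{h,a}+t$. We use two standard estimates \cite{gk}. By van der Corput's second derivative test, the sum over any subinterval of $\II_L$ is $\mathcal O(\sqrt{N/|\lambda_a|})$. By Poisson summation and the Fresnel integral, as $N\to\infty$ with $t$ fixed, $|\lambda_a||\Gamma_{h,a}(t)|^2/N$ tends to $1$ if $-t$ is interior to $I_{h,a}$, and to $0$ if $-t\notin I_{h,a}$.

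The first estimate shows that the pattern of any subinterval of a block is bounded by a constant $C_\delta$ that does not depend on $H$ or $N$. The second estimate, the disjointness of the arcs and bounded convergence give, for fixed $H$,
\[
\limsup_{N\to\infty}\int\Big(\sum_h|X_h|\Big)^4\le K_\delta^4,\qquad
\Vert x\Vert_2^2=\sum_h\int|X_h|^2\longrightarrow\sum_a|c_a|^2\ge1-6\delta .
\]
A circulant shift cuts at most one block into two pieces. It multiplies the pattern of every other block by a unimodular function. The pattern of each piece is bounded by $C_\delta$ and has mean square at most $1/H$. Hence, uniformly in $s$,
\[
\Big(\int|B^x_s|^4\Big)^{1/4}\le K_\delta+2(C_\delta^2/H)^{1/4}+o(1).
\]
We choose $H$ so that the second term is at most $\delta$. Since $x$ is real and $|x(n)|\le N^{-1/2}$, we may apply \eqref{eq:round} with $q=1$. For all large $N$, it gives a one-bit base sequence $\mathbf p$ with $R(\mathbf p)=\mathcal O(\delta)$. By \eqref{eq:product}, $R(\mathbf p\mathbf p^T)=\mathcal O(\delta)$ as well. Taking $\delta$ small in terms of $\epsilon$ completes the proof. \qed

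\end{document}
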